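# When Is Propagation along a Tour Optimal? Bounds for Sequential Belief Updating in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A subnet of a multiply sectioned Bayesian network can absorb a sequence of belief tables by propagating belief from each linkage host to the next. The cost is proportional to the length $W$ of the resulting tour. This paper asks how much of that cost any method can avoid, when the current belief is required at every visit and table sizes are bounded.

Let $A$ be the number of visits plus the number of *switches*, the occasions on which the tour crosses a node without retracing its previous crossing. For every junction tree with internal nodes of degree three, and every tour of its leaves, $O(A\log(2+W/A))$ arithmetic operations suffice. For every such tree and tour, one fixed positive table on three-state variables forces every exact arithmetic program to use $\Omega(A)$ operations. Thus, in the worst case over tables, propagation along the tour is optimal up to a constant factor precisely when $A=\Omega(W)$.

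For round-robin tours of complete binary trees, with visits that replace leaf tables, we also prove an $\Omega(W)$ bound for programs that may err by $1/10$ in every probability. Both lower bounds allow branching and advance knowledge of all inputs.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) [19] divides a large domain into subnets. Each subnet is compiled into a junction tree (JT), and belief enters it through linkages attached to host cliques. To absorb a table through a linkage, the JT must know its own current belief on that linkage.

Xiang [16] observed that this belief can be maintained by propagating only along the chain from one host to the next. The resulting operation, `UpdateBelief3`, is charged the weight of a tour of the hosts, and he found the lightest tour. That optimization compares tours with one another. It leaves open whether the weight of a tour measures computation that is actually necessary.

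Later work improved on chain propagation in two ways. When only the final belief after an update from a neighbor is wanted, repeated local propagation can be removed [17]; see also [9]. When each intermediate belief is wanted, as when a subnet answers several neighbors in turn, chain propagation remains a natural method, and it reappears in [10]. For that setting, tree contraction gives $O(\log n)$ operations per visit on any tree of size $n$ with bounded tables [6, 1].

The closest published lower bounds are of two kinds. Those for dynamic algebraic problems and partial sums [12, 8, 11] require an answer before the next input is seen. Those of Chazelle [5] allow all inputs to be known in advance, but concern range sums computed by addition and subtraction, or by addition alone. Neither kind limits a general arithmetic program that is compiled for one tour and given all its inputs at once.

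This paper bounds the cost of such programs for each individual tour. For exact computation, the bounds decide whether chain propagation can be improved by more than a constant factor. On balanced trees they differ by a factor $O(\log\log n)$. We also show that the worst-case logarithmic cost of [6] cannot be reduced by tolerating an additive error of $1/10$.

Several ideas are borrowed. Our switch count is close to Wilber's alternation bound for binary search trees [15]. The upper bound adapts the preferred paths of [13, 7]. The lower bounds use the general theorems of Strassen [14] and Ben-Or [3], and degree growth under composition of birational maps is a known phenomenon [2]. The main new step is that every alternation at a node of a JT doubles an algebraic degree, and that these factors multiply over the whole tree.

Section 2 states the problem. Section 3 analyzes which parts of a propagation repeat earlier work, and Section 4 uses the analysis to define a faster operation. Section 5 proves the lower bound for every tour. Section 6 treats approximate updating. Section 7 compares the results and states their limits.

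## 2 Overview of Belief Updating along a Tour

We use the following form of a JT.

**Definition 1 (normal JT)** *A* **normal JT** *is a tree with $n\ge3$ leaves in which every internal node has three neighbors. Each link carries a variable with at most $d$ states. Each node carries a nonnegative table over the variables on its links. The* **belief** *of the JT is the normalized product of all tables.*

The leaves stand for linkages. To put a JT in this form, attach a leaf to the host of each linkage and treat each sepset as one variable. Then sum out the branches without linkages, split cliques of high degree into copies, and merge away nodes of degree two. The number $d$ is at most the size of the largest clique table. We regard $d$ as a constant, so the link weights of [16] can be taken to be one.

**Definition 2 (tour)** *A* **tour** *is a sequence $U_1,\dots,U_N$ of leaves that contains every leaf and has $U_t\ne U_{t+1}$.* **Chain** *$t$ is the path from $U_t$ to $U_{t+1}$. The* **length** *$W$ is the total number of links in the $N-1$ chains.*

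Note that $n\le N$.

**Problem Statement 3** *Fix a tree, its internal tables and a tour. Given the initial leaf tables and tables $G_1,\dots,G_N$, compute $B_1,\dots,B_N$, where $B_t$ is the belief on the variable of $U_t$ just before visit $t$. Visit $t$ changes the table $\lambda$ of $U_t$ as follows.*

- *In the* **absorption form**, *$G_t$ is a probability table and $\lambda:=\lambda*G_t/B_t$.*
- *In the* **replacement form**, *$\lambda:=G_t$.*

Products and quotients of tables are entrywise, and we consider only inputs for which all these quantities are defined. The absorption form is `AbsorbThroughLinkage`, and the $B_t$ are the tables that `UpdateBelief3` maintains between absorptions. The replacement form corresponds to Shafer-Shenoy messages between subnets [18], and is the update of [6].

The *message* along a directed link is the product of the tables behind the link, summed down to its variable. It changes only when a leaf behind the link is visited. All initial messages can be computed with $O(d^3n)$ operations.

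A *passage* is a crossing of an internal node $v$ by a chain. It uses two links of $v$. The message entering $v$ on the third link is its *side message*. Summing the table of $v$ against the side message gives the *matrix* of the passage, which maps the message entering $v$ along the chain to the message leaving it.

*Chain propagation* applies these matrices in turn to the new table of $U_t$. It multiplies the result by the table of $U_{t+1}$ and normalizes, which gives $B_{t+1}$. Its cost is $\Theta(W)$.

We compare it with arbitrary *programs*. A program is an algebraic computation tree: it uses real constants and the operations $+,-,\times,/$, and it branches on signs. Its cost is the largest number of operations and tests in a run. It may be written for one tree, one set of internal tables and one tour, and it receives all inputs at the outset.

## 3 Insight into Propagation along Chains

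A chain that goes back the way an earlier chain came meets the same matrices again. We therefore single out the other passages.

**Definition 4 (switch)** *A passage at $v$ is a* **switch** *if it is the first passage at $v$, or if its pair of links differs from that of the previous passage at $v$. We write $S$ for the number of switches, and $A=N+S$.*

There are $W-N+1$ passages, so $A\le W+1$.

For example, join two internal nodes $u$ and $v$. Attach leaves 1 and 2 to $u$, and leaves 3 and 4 to $v$. The tour $(1,3,1,3,2,4)$ has $W=15$ and ten passages. Four are switches: both passages of the first chain, the passage at $u$ from 3 to 2, and the passage at $v$ from 2 to 4.

**Lemma 5** *Consider a passage at $v$.*

1. *If it is the first one, its side message is an initial message.*
2. *If it is a later switch, its side message is the message that the previous passage carried into $v$.*
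3. *If it is not a switch, it reverses the previous passage, and its matrix is the transpose of the previous matrix.*

Proof: Before the first passage, all visits lie in the branch from which that passage enters. This gives (1).

Otherwise, let the previous passage enter by link $e$ and leave by $f$, and let $g$ be the third link. The tour has stayed beyond $f$ since then. So the present passage enters by $f$, and the messages entering on $e$ and $g$ are unchanged. A switch leaves by $g$, which gives (2). Any other passage leaves by $e$, which gives (3). □

From now on, root the tree at a leaf $r$. Every internal node then has two children. The *apex* of a chain is its node closest to $r$.

For an internal node $v$, list the visits to leaves below $v$, and record for each the child below which it falls. Let $R_v$ be the number of *runs*, or maximal constant stretches, in this record. Put $R=\sum_vR_v$.

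**Lemma 6** $|S-R|\le N-1$.

Proof: Label the branches of $v$ by $a$ and $b$ for the children and $p$ for the parent. Write down the branch of every visit and delete immediate repetitions. Let $x$ count the occurrences of $ab$ and $ba$ in this word, and let $y$ count those of $apb$ and $bpa$. Then $R_v=1+x+y$.

The switches at $v$ after the first correspond to triples of consecutive, pairwise distinct letters. Exactly $y$ of these have $p$ in the middle. Each of the others contains $ab$ or $ba$, so there are at most $2x$ of them. Hence the number of switches at $v$ differs from $R_v$ by at most $x$. But $x$ is the number of chains with apex $v$, and there are $N-1$ chains in all. □

## 4 Efficiency Improvement for Tours with Few Switches

Lemma 5 suggests storing products of matrices, so that a long stretch without switches can be crossed in a few steps. We align the stretches by depth, which lets different chains share them.

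**Definition 7 (block)** *A* **block** *of rank $j\ge0$ in a chain is a set of $2^j$ consecutive internal nodes of the chain, not containing the apex, whose depths fill an interval $[i2^j,(i+1)2^j)$ for an integer $i$. Its* **matrix** *is the composition of the matrices of its passages.*

A block of positive rank consists of two blocks of the next lower rank. Blocks of equal rank in one chain are disjoint. The maximal blocks partition the internal nodes on each side of the apex, and each side has at most two maximal blocks of each rank.

**Lemma 8** *A block without a switch was a block of an earlier chain, and its matrix is the transpose of its matrix in that chain.*

Proof: Let $v$ and $v'$ be adjacent nodes of the block. Neither passage is a switch, so the previous passage at each used the link between them. Any chain that uses this link crosses both nodes. Hence the two previous passages belong to the same chain.

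It follows that one earlier chain crossed the whole block along the same links. It used the parent link of each node, so none of them was its apex. Lemma 5(3) now gives the claim. □

Crossing a block in one step skips messages that a later switch may need. We recover them on demand. To *open* a block of positive rank whose entering message is known, apply the matrix of its first half to that message. The messages entering both halves are then known.

**Operation 9 (`UpdateBeliefByBlocks`)** *Compute the initial messages and $B_1$. For $t=1,\dots,N-1$, update the table of $U_t$ and treat chain $t$ as follows. Keep all computed values.*

1. *For each switch, obtain its side message and form its matrix. If the side message was skipped by an earlier chain, open the blocks of that chain that contain the node, from the maximal one downward, omitting those already opened.*
2. *In order of increasing rank, compute the matrix of each block of positive rank that contains a switch, by multiplying the matrices of its halves.*
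3. *Carry the table of $U_t$ along the chain, using one matrix for each maximal block and one for the apex if it is internal. Compute $B_{t+1}$.*

**Theorem 10** *For every normal JT and every tour, `UpdateBeliefByBlocks` solves either form of Problem 3 with $O(d^3A\log(2+W/A))$ arithmetic operations. It computes $B_{t+1}$ from the initial tables, $U_1,\dots,U_{t+1}$ and $G_1,\dots,G_t$ alone.*

Proof: We argue by induction on $t$. Lemma 5 shows that step 1 finds the correct side messages. Every other matrix of chain $t$ is either computed in step 2, or is the transpose of an earlier one by Lemma 5(3) or Lemma 8. So step 3 gives the same result as chain propagation.

Each formation, multiplication or application of a matrix costs $O(d^3)$. Initialization and the work at leaves and apexes cost $O(d^3N)$.

Now fix a rank $j$. All chains together have at most $W/2^j$ blocks of this rank. Each is computed at most once, opened at most once, and used in step 3 at most once. At most $S$ of them contain a switch, at most $S$ are opened, and at most $4N$ are maximal. The work for rank $j$ is therefore $O(d^3\min\{A,W/2^j\})$.

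There are $O(\log(2+W/A))$ ranks with $2^j\le W/A$. Over the remaining ranks, the terms $W/2^j$ sum to at most $2A$. □

The theorem counts arithmetic only. The choice of which stored values to use depends only on the tour, and can be compiled with it.

For example, let the internal nodes form a path. Visit the leaves from one end to the other, and then shuttle $n$ times between two leaves at opposite ends. Here $W=\Theta(n^2)$ and $A=\Theta(n)$, so almost all the work of chain propagation is avoidable.

## 5 A Lower Bound for Every Tour

We now show that the switches cannot be avoided. We use the following consequence of Strassen's degree bound and Bézout's inequality.

**Theorem 11 ([14]; see [4, Chapter 8])** *Suppose a program without branching computes rational functions $f=(f_1,\dots,f_m)$ over $\mathbb C$ with $s$ multiplications and divisions. For every $c\in\mathbb C^m$, the system $f=c$ has at most $2^s$ isolated solutions among the points where all $f_i$ are defined.*

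Give every link the states $0,1,2$, and give every internal node the *standard table*

$$\psi(i,j,k)=\begin{cases}2&\text{if } i,j,k \text{ are distinct},\\ 1&\text{otherwise.}\end{cases}$$

If the children of a node send messages $a$ and $b$, the node sends $M(b)a=M(a)b$ to its parent, where

$$M(b)=\begin{pmatrix}\sigma&\sigma+b_2&\sigma+b_1\\ \sigma+b_2&\sigma&\sigma+b_0\\ \sigma+b_1&\sigma+b_0&\sigma\end{pmatrix},\qquad \sigma=b_0+b_1+b_2 .$$

The idea is to run a node backward. If it sends $z$ while one child sends $b$, the other child must send a multiple of $\operatorname{adj}M(b)\,z$. This is quadratic in $b$. In the next run the children exchange roles, so the quadratic maps compose. We must check that no cancellation lowers the degree.

All fields below have characteristic zero. Write $e=(0,0,1)^{\mathsf T}$.

**Lemma 12** *The matrix $M(e)$ is invertible, and $\operatorname{adj}M(b)\ne0$ whenever $b\ne0$.*

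Proof: Direct calculation gives $\det M(e)=-1$. The principal $2\times2$ minors of $M(b)$ are $-b_j(2\sigma+b_j)$. If they all vanish, each $b_j$ is $0$ or $-2\sigma$. Summing gives $\sigma=-2m\sigma$ for an integer $m\ge0$. Thus $\sigma=0$, and so $b=0$. □

A *curve of degree $D\ge1$* over a field $k$ will mean a triple $b(s)$ of binary forms of degree $D$ over $k$, with no common zero on the projective line over $\bar k$, such that $\det M(b(s))$ is not identically zero.

**Lemma 13** *Let $b(s)$ be a curve of degree $D$ over $k$. Let $z=(1,z_1,z_2)^{\mathsf T}$, with $z_1,z_2$ algebraically independent over $k$. Then $a(s)=\operatorname{adj}M(b(s))\,z$ is a curve of degree $2D$ over $k(z_1,z_2)$. Moreover, its first two components have no common zero.*

Proof: Suppose the first two components vanish at a point $s^*$. Then $a(s^*)=\gamma e$ for some $\gamma$, possibly zero. Put $\delta=\det M(b(s^*))$. Multiplying by $M(b(s^*))$ gives

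$$\delta z=\gamma M(b(s^*))e=\gamma M(e)b(s^*).$$

If $\delta\ne0$, then $z_1$ and $z_2$ lie in the field generated over $k$ by the point $s^*$ of the projective line. That field has transcendence degree at most one, a contradiction.

If $\delta=0$, then $s^*$ is a zero of a nonzero form over $k$, so we may take its coordinates in $\bar k$. Also $\gamma=0$, because $M(e)b(s^*)\ne0$. Thus $\operatorname{adj}M(b(s^*))\,z=0$. By Lemma 12 this is a nontrivial linear relation among $1,z_1,z_2$ over $\bar k$, again a contradiction.

Finally, choose $s^*$ over $k$ with $M(b(s^*))$ invertible. Then $\det M(a(s^*))$ is a nonzero cubic form over $k$ evaluated at $z$. It is therefore nonzero. □

For the rest of this section, leaf tables are scaled to have first entry 1. A *scaled message* is a message divided by its first entry. The two remaining entries of a leaf table or scaled message are its *coordinates*.

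Suppose there are $K$ visits below a node $v$. Counting the initial ones, its children send $K+2$ scaled messages, and $v$ sends $z^0,\dots,z^K$. We add two numbers to the latter list:

- $\xi_v$ is the first coordinate of the initial message of the child that is idle in the first run;
- $\eta_v$ is the first coordinate of the final message of the child that is active in the last run.

**Lemma 14** *Suppose the $2K+4$ coordinates of the children's messages are algebraically independent over $k$. The field $E$ that they generate over $k$ has degree $2^{R_v}$ over $k(z^0,\dots,z^K,\xi_v,\eta_v)$.*

Proof: Let $c^0=(1,\xi_v,s)^{\mathsf T}$ be the initial message of the child that is idle in the first run. Let $c^i$ be the last message of the active child in run $i$.

During run $i$ the idle child holds $c^{i-1}$. The matrix $M(c^{i-1})$ is invertible, because the coordinates of $c^{i-1}$ are independent. So each message of the active child is proportional to $\operatorname{adj}M(c^{i-1})\,z^j$ for the corresponding $j$. The same formula with $c^0$ and $z^0$ gives the other initial message.

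Hence $E=k'(s)$, where $k'=k(z^0,\dots,z^K,\xi_v)$. These $2K+4$ generators are algebraically independent over $k$, since $E$ has transcendence degree $2K+4$.

The message $c^0$ is represented by the curve $(s_0,\xi_vs_0,s_1)$, with $s=s_1/s_0$. This is a curve of degree 1, because it passes through $e$. Apply Lemma 13 once for each run, using the last $z^j$ of that run. It follows that $c^{R_v}$ is represented by a curve of degree $2^{R_v}$ whose first two components have no common zero.

Their ratio $\eta_v$ is thus a rational function of $s$ of degree $2^{R_v}$ over $k'$. Therefore $[k'(s):k'(\eta_v)]=2^{R_v}$. □

Let $X$ list the coordinates of all successive tables of the leaves other than $r$, and regard them as indeterminates. Let $Y$ list the coordinates of the successive scaled messages into $r$, together with all $\xi_v$ and $\eta_v$.

**Lemma 15** *The lists $X$ and $Y$ have equal length, and $[\mathbb Q(X):\mathbb Q(Y)]=2^R$.*

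Proof: Start with the list $X$, and treat the internal nodes with children before parents. At $v$, replace the coordinates of the children's messages by those of the messages of $v$, together with $\xi_v$ and $\eta_v$. The length is unchanged.

Apply Lemma 14, with $k$ generated by the rest of the list. The new list generates a subfield of index $2^{R_v}$, so it is again algebraically independent. The final list is $Y$, and the indices multiply. □

A program for Problem 3 does not output the messages into $r$. We extract them by running it three times.

**Theorem 16** *Take any normal JT with standard internal tables, any tour, and either form of Problem 3. Every program that is exact on all positive inputs uses, on some input, at least $S/3-O(N)$ multiplications and divisions. Its cost is $\Omega(A)$. The implied constants are absolute.*

Proof: Restrict the initial leaf tables to have first entry 1. In the replacement form, do the same for the $G_t$. Every input table now has two free entries. Some path of the program is followed on an open set of inputs, and it computes the $B_t$ as rational functions. Keep only this path, and let $C$ be its number of multiplications and divisions.

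Call the list of all successive leaf tables, including those of $r$, the *history*. Inputs and histories determine each other rationally. This is immediate for replacement. For absorption, $G_t$ is proportional to the new table of $U_t$ times the message into $U_t$, and that message depends only on earlier tables. Given the inputs and the $B_t$, the history costs $O(N)$ further operations.

Let $Z_t$ be the sum, over all states, of the product of all tables after visit $t$. We can compute $Z_0$ in $O(n)$ operations. If visit $t$ changes $\lambda$ into $\lambda'$, then

$$Z_t=Z_{t-1}\sum_{i=0}^2B_t(i)\,\lambda'(i)/\lambda(i).$$

So all the $Z_t$ cost $O(N)$ further operations.

Take the linearly independent vectors $w_1=(1,1,1)$, $w_2=(1,2,1)$ and $w_3=(1,1,2)$. Run three copies of the program on independent inputs. Write $X^{(m)}$ and $Z^{(m)}_t$ for the quantities of copy $m$. Let $f$ consist of the following outputs:

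1. the successive tables of $r$ in each copy;
2. the differences $X^{(2)}-X^{(1)}$ and $X^{(3)}-X^{(1)}$;
3. for $t=0$ and each visit $t$ to a leaf other than $r$, the solution $u$ of $w_m\cdot u=Z_t^{(m)}$ $(m=1,2,3)$, scaled to have first entry 1;
4. all $\xi_v$ and $\eta_v$ of the first copy.

Item 4 needs one upward pass on the initial tables and one on the final tables. Hence $f$ is computed with $3C+O(N)$ multiplications and divisions.

Require every table of $r$ in copy $m$ to equal $w_m$, and require the differences in item 2 to vanish. The three copies then share one list $X$ and have the same messages into $r$. The number $Z_t^{(m)}$ is the inner product of $w_m$ with the current such message. So items 3 and 4 equal $Y(X)$. Require also that they equal a list $c$ of complex numbers algebraically independent over $\mathbb Q$.

By Lemma 15, the embedding $Y\mapsto c$ has $2^R$ extensions to $\mathbb Q(X)$. They give $2^R$ distinct points $X^*$ with $Y(X^*)=c$. Each has algebraically independent coordinates, so every nonzero element of $\mathbb Q(X)$ is defined and nonzero there.

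This applies to the Jacobian determinant of $Y$, which is nonzero because $Y$ is a transcendence basis. It also applies to all denominators in the defining formulas for $f$ and for the conversions between inputs and histories. Indeed, under our requirements on items 1 and 2, these denominators are positive for positive $X$.

Thus each $X^*$ gives an input point at which $f$ is defined and near which the three histories are local coordinates. By the Jacobian condition, it is an isolated solution of our system. Theorem 11 and Lemma 6 yield

$$3C+O(N)\ \ge\ R\ \ge\ S-N+1 .$$

It remains to show that the cost is at least $N-1$. The entry $B_{t+1}(0)$ depends on no table later than $G_t$. It does depend on $G_t$: when all earlier inputs are uniform, $B_{t+1}$ is proportional to $(4J-I)^\ell G_t$, where $J$ is the all-ones matrix and $\ell$ is the number of passages of chain $t$.

As $G_t$ alone varies, $B_{t+1}(0)$ stays bounded away from zero, because $\psi$ is positive. So it is not an entry of $G_t$. These $N-1$ outputs are therefore distinct, and each needs an operation of its own. The two lower bounds together give $\Omega(N+S)$. □

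**Corollary 17** *Fix $d\ge3$, and consider exact solutions of either form of Problem 3.*

1. *Take any family of trees with tours. If $A/W$ is bounded away from zero, no method that works for all tables improves on chain propagation by more than a constant factor in the worst case. Otherwise `UpdateBeliefByBlocks` improves on it by an unbounded factor.*
2. *On a tree of diameter $D$ with standard tables, the arithmetic cost of `UpdateBeliefByBlocks` is within a factor $O(\log D)$ of the best program, for every tour.*

Proof: Combine Theorems 10 and 16. For (1), note that $x\log(2+1/x)\to0$ as $x\to0$. For (2), note that $W\le DN\le DA$. □

## 6 A Lower Bound for Approximate Updating

The preceding proof counts complex solutions, so it does not apply to a program that is only roughly correct. For one family of tours we can replace those solutions by well-separated real ones.

**Theorem 18 ([3])** *If a program of cost $C$ decides membership in a subset of $\mathbb R^m$, that subset has at most $2^C3^{m+C}$ connected components.*

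Take a complete binary tree with $2^h$ leaves, $h\ge1$, and attach one more leaf $r$ above its top node. The top node has level 0, and the $2^h$ lower leaves have level $h$.

Let $K$ be a positive multiple of $2^h$. The *round-robin tour* makes $K$ visits to lower leaves, and visits $r$ after each. At every internal node, the visits below it fall alternately to the left and to the right, beginning with the left. Thus $N=2K$ and $W=(2K-1)(h+1)$.

Give each link six states $(s,i)$, with $s\in\{0,1\}$ and $i\in\{0,1,2\}$. Write $[s;p,q]$ for the table with entries $1,p,q$ at $(s,0),(s,1),(s,2)$ and zeros elsewhere. Put

$$\Lambda_\ell=15^{4^\ell},\qquad I_\ell=[1/\Lambda_\ell,\Lambda_\ell].$$

Suppose a node of level $\ell$ receives $[s;p,q]$ from the left and $[s';p',q']$ from the right. We let it send

$$\big[\,s+s' \bmod 2;\ \Lambda_\ell^{-2}(x+y),\ xy\,\big],\qquad (x,y)=\begin{cases}(q,p')&\text{if } s=s',\\ (q',p)&\text{if } s\ne s'.\end{cases}\tag{1}$$

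Each term here is a product of one entry from each child, possibly the entry 1. So rule (1) is realized by a table with entries $0$, $1$ and $\Lambda_\ell^{-2}$.

We use the replacement form. The table of $r$ is always all ones. After $j$ visits to a lower leaf, its table is $[j\bmod2;p,q]$, with fresh inputs $p,q\in I_h$. Call these the *test inputs*. They comprise $2(K+2^h)\le4K$ real numbers.

The bit $s$ in any upward message is then the parity of the number of visits below the sender. Comparing the two bits tells a node which child changed last.

To make this precise, take a node of level $\ell$ and put $K_\ell=K/2^\ell$. Interleave the successive messages of its children, starting with the left initial message and then the right one. Write their numerical pairs as $(p_j,q_j)$, for $0\le j\le K_\ell+1$. After $j$ visits below the node, its children hold pairs $j$ and $j+1$. By (1), the node sends the pair

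$$\big(\Lambda_\ell^{-2}(q_j+p_{j+1}),\ q_jp_{j+1}\big),\qquad 0\le j\le K_\ell.\tag{2}$$

Different values of $j$ use disjoint entries, and exchanging $q_j$ with $p_{j+1}$ changes nothing above the node.

**Lemma 19** *If $P,Q\in I_\ell$, the equations $\Lambda_\ell^{-2}(x+y)=P$ and $xy=Q$ have exactly two solutions. One has $x<y$, the other has $x>y$, and both lie in $I_{\ell+1}^2$.*

Proof: Write $\Lambda=\Lambda_\ell$. The sum $x+y$ lies in $[\Lambda,\Lambda^3]$. Hence $(x+y)^2-4xy\ge\Lambda^2-4\Lambda>0$, and $x,y$ are distinct positive reals. Each is at most $\Lambda^3$, and so each is at least $Q/\Lambda^3\ge\Lambda^{-4}$. Finally, $\Lambda_{\ell+1}=\Lambda^4$. □

**Theorem 20** *Take the round-robin tour with the tables defined by (1), in the replacement form. Suppose a program estimates each entry of the belief at each visit to $r$ within additive error $1/10$, on all test inputs. Then its cost is at least $Kh/3-O(K)$, which is $\Omega(W)$ for all sufficiently large $h$.*

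Proof: We build a decision program with $O(K)$ extra steps. It rejects unless all input numbers lie in $I_h$. It then runs the given program, and accepts if, at every visit to $r$, the estimates for the three states of the current parity are all at least $1/6$. Let $\mathcal A$ be the accepted set.

If the top node sends the pair $(P,Q)$, the true probabilities of those states are $(1,P,Q)/(1+P+Q)$. So a test input is accepted if $P=Q=1$ throughout. Conversely, on an accepted input all three probabilities are at least $1/6-1/10=1/15$. Hence $P,Q\in I_0$ at every visit to $r$.

Call a pair sent by a node *inner* if it is neither its first nor its last. We claim that on $\mathcal A$, every inner pair of a node of level $\ell$ lies in $I_\ell^2$. We have just shown this for $\ell=0$.

Suppose the claim holds at an internal node of level $\ell$. By (2) and Lemma 19,

$$q_j,\ p_{j+1}\in I_{\ell+1}\quad\text{and}\quad q_j\ne p_{j+1}\qquad(1\le j\le K_\ell-1).\tag{3}$$

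The inner pairs of the children are those with indices $2,\dots,K_\ell-1$, and (3) covers both their entries. This proves the claim. It also proves (3) at every internal node.

The differences $q_j-p_{j+1}$ in (3) are polynomials in the inputs, and their number is

$$\sum_{\ell=0}^{h-1}2^\ell(K_\ell-1)=Kh-2^h+1 .$$

None vanishes on $\mathcal A$. So their signs are constant on each connected component of $\mathcal A$.

Every pattern of signs occurs in $\mathcal A$. To obtain a given pattern, prescribe $(1,1)$ for all pairs of the top node and work downward. At each node, solve (2) by Lemma 19, choosing the required sign for each $j$ in (3) and either sign otherwise. Set the unused entries $p_0$ and $q_{K_\ell+1}$ to 1. All the children's pairs then lie in $I_{\ell+1}^2$, so the process continues to the leaves and yields an accepted input.

Thus $\mathcal A$ has at least $2^{Kh-2^h+1}$ components. Theorem 18, with $m\le4K$ and $2^h\le K$, gives a cost of at least $Kh/\log_26-O(K)$. Since $\log_26<3$, the result follows. □

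## 7 Comparison of the Bounds

The table summarizes the arithmetic cost of Problem 3 for bounded $d$.

| Method or bound | Scope | Operations |
|---|---|---|
| Chain propagation, as in [16] | every tree and tour | $\Theta(W)$ |
| Tree contraction [6] | every tree and tour | $O(N\log n)$ |
| `UpdateBeliefByBlocks` | every tree and tour | $O(A\log(2+W/A))$ |
| Any exact program | every tree and tour, standard tables | $\Omega(A)$ |
| Any program with error $1/10$ | round-robin tours, tables (1), replacement form, large $h$ | $\Omega(W)=\Omega(N\log n)$ |

The length of a tour is the true cost, up to a constant factor, exactly when visits and switches make up a fixed share of it. This holds for the minimum weight tours of [16], where $W=O(n)$. It also holds for round-robin tours, where the chains are long. On those tours both chain propagation and tree contraction are optimal in the worst case, even against programs that see all future inputs.

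The results have three limits. First, we do not close the factor $\log(2+W/A)$ between Theorems 10 and 16. Second, the lower bounds use particular tables. They constrain every method that handles all tables, but special tables can be easier. The tables and inputs of Theorem 20 contain zeros and numbers as extreme as $2^{\pm O(n^2)}$, and we prove no approximate bound for the absorption form or for arbitrary tours. Third, the bounds concern arithmetic programs that must produce the intermediate beliefs. They do not conflict with methods such as [17], which dispense with those beliefs.
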